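# How far is order-invariant unriggable learning from uninfluenceable?

Claude

*Autonomous unpublished manuscript*

## Abstract

Armstrong, Leike, Orseau and Legg showed that an unriggable reward-function learning process has the same expectations as an uninfluenceable one, if both the environments and the reward functions may be replaced. We ask what survives when the true environments must be kept. We consider an agent that asks $n$ questions with fixed answers, learns a reward function with values in $[0,1]$, and ignores the order of its evidence. We measure how far its expected reward function after $m$ questions can be from that of an uninfluenceable process.

For every finite reward class we find the worst case exactly, over all priors and answer alphabets. It equals the worst-case optimism of empirical reward maximisation on $t=\lfloor n/m\rfloor$ samples. With $k$ reward functions and yes/no answers the worst case has order $\min\{1,\sqrt{\ln k/t}\}$, and we find the leading constant when $1\ll\ln k\ll t$. With $q$ possible answers and all $[0,1]$-valued reward functions allowed, it has order $\min\{1,\sqrt{q^m/n}\}$, so an exponentially long horizon is necessary and sufficient. We also construct such agents that sacrifice expected reward in every environment, for every one of their reward functions.

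## 1 Introduction

An agent that learns its reward function while optimising it has a motive to interfere with the learning [Everitt et al., 2019; Carroll et al., 2024]. Armstrong et al. [2020] give two safeguards. A learning process is *unriggable* if no policy can move the expected learnt reward function. It is *uninfluenceable* if it is Bayesian inference about a reward function that the environment has already fixed.

The second property implies the first, and their Theorem 1 is a partial converse. However, that converse changes the environments, sometimes adding ones in which the agent's choice alters what a human has already written down. It also introduces reward functions outside the original range. A designer would prefer a guarantee about the actual environments.

Unriggability alone gives no such guarantee: a child who believes whichever parent it asks first can be unriggable and yet influenceable. But that child cares about the order of its evidence, which a Bayesian does not. This paper determines how much of the converse returns once that defect is ruled out, in environments where every question has a fixed answer. Let $n$ be the horizon, let $m\le n$ be the time at which we inspect the agent, and put $t=\lfloor n/m\rfloor$.

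| Reward functions allowed | Answers | Worst-case distance from uninfluenceable |
|---|---|---|
| A given finite class $F$ | any finite alphabet | exactly $\mathrm{Opt}_t(F)$, within a factor $2$ of the Rademacher complexity (Theorem 1) |
| The worst class of size $k$ | yes/no | $\Theta(\min\{1,\sqrt{\ln k/t}\})$ (Theorem 2) |
| All with values in $[0,1]$ | $q$ symbols | $\Theta(\min\{1,\sqrt{q^m/n}\})$ (Theorem 3) |

In the first two settings, the counterfactual construction of Armstrong et al. attains these rates. In the third it can fail, and a different argument is needed. Theorem 4 shows that the remaining influence can cost reward.

Some of the ingredients come from other fields. For one step, the gap between unriggable and uninfluenceable resembles steering in general probabilistic theories [Jenčová, 2022]. Our consistency conditions are those of the Sherali–Adams hierarchy, in which Kothari and Lin [2026] also obtain an inverse-square-root gap from a symmetric local distribution. The *upper* bound $\sqrt{\ln k/(2t)}$ is essentially that of Brandão and Harrow [2013], and we do not claim it as new. Our use of minimax followed by sampling follows the proof of the dense model theorem by Reingold et al. [2008].

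The closest lower bounds we know are also for the dense model theorem. Zhang [2011] bounds its query complexity, and Impagliazzo and McGuire [2020] refute versions of it using biased coins. Theorem 2 starts from biased coins too. The additional difficulty is that all the candidate posteriors must average to one true prior, exactly and on every history.

## 2 Notation and formalism

There are finite sets $\mathcal A$ of questions and $\mathcal O$ of answers. An environment is a *table* $x\in\mathcal O^{\mathcal A}$, drawn from a prior $\xi$. Asking $a$ returns $x_a$. The agent asks $n$ questions, adaptively and with repetition allowed.

The *record* of a history is its set of question–answer pairs. We write $x\supseteq s$ if the table $x$ agrees with the record $s$, and $\xi(s)$ for the probability of this event. Only histories of positive probability are considered.

### 2.1 Reward classes and learning processes

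A reward function is a map $R:Z\to[0,1]$. The finite set $Z$ of *outcomes* may consist of histories, or of the results of a later task. Let $F$ be a finite class of reward functions.

A learning process $\rho$ assigns a distribution on $F$ to each complete history $h_n$. Write $e(h_n)$ for its mean. Following Armstrong et al., $\rho$ is **unriggable** if, for each history $h$, the conditional expectation of $e(h_n)$ given $h$ does not depend on the policy. We call this common value $e(h)$.

The process is **uninfluenceable** if it is the posterior of a reward function whose distribution depends only on $x$. In that case $e(h)=\mathbb E[\eta(x)\mid h]$ for some map $\eta$ from tables to the convex hull $\operatorname{conv}F$.

### 2.2 Running example: polling the relatives

A child has $N$ relatives, each of whom independently favours banking or medicine with equal probability. There is one outcome, which the banker's reward function scores as $1$ and the doctor's as $0$.

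A *gullible* child adopts the first opinion it hears. A *polling* child adopts the majority of $n$ opinions, for $n$ odd. If it has consulted fewer than $n$ different relatives, it makes up the number with coin flips. Both children are unriggable.

## 3 Impartial learning processes

### 3.1 Impartial: Definition

**Definition 1 (Impartial).** A learning process is *order-invariant* if $\rho(h_n)$ depends only on the record of $h_n$. It is *impartial* if it is order-invariant and unriggable.

Posteriors depend only on records, so every uninfluenceable process is impartial.

**Lemma 1.** *The expectations of impartial processes are exactly the maps $e$, from records of size at most $n$ to $\operatorname{conv}F$, such that*
$$e(s)=\mathbb E\big[e(s\cup\{(a,x_a)\})\mid x\supseteq s\big]\qquad(|s|<n,\ a\in\mathcal A).\tag{1}$$

*Proof.* Let $\rho$ be impartial. A nonempty history $h$ can be completed by repeating one of its questions, so $e(h)$ depends only on its record. Unriggability at a history of length $|s|$ with record $s$ gives (1).

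Conversely, choose for each record $s$ a distribution on $F$ with mean $e(s)$. By (1), $e$ is a martingale under every policy. ∎

### 3.2 Influence: Definition

Fix $1\le m\le n$. For a map $\eta$ from tables to $\operatorname{conv}F$, put
$$d_m(\rho,\eta)=\max_\pi\ \mathbb E^\pi\big\|e(h_m)-\mathbb E[\eta(x)\mid h_m]\big\|_\infty .$$

**Definition 2 (Influence).** The *influence* of an unriggable $\rho$ at time $m$ is $I_m(\rho)=\min_\eta d_m(\rho,\eta)$.

So $I_m(\rho)=0$ exactly when the first $m$ steps of $\rho$ have the expectations of an uninfluenceable process with the same prior and reward class.

The counterfactual construction takes a default policy $\pi$, possibly randomised, and sets $\eta_\pi(x)=\mathbb E^\pi[e(h_n)\mid x]$. Its error with the best default policy is
$$C_m(\rho)=\min_\pi d_m(\rho,\eta_\pi)\ge I_m(\rho).$$

### 3.3 Influence: Example

A $[0,1]$-valued function of $N$ independent opinions has average covariance $O(N^{-1/2})$ with them. An uninfluenceable child therefore learns almost nothing from a typical relative.

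One answer moves the gullible child by $1/2$. Its influence tends to $1/2$ as $N\to\infty$, however long the horizon. One answer moves the polling child by about $1/\sqrt{2\pi n}$. For large $N$ it is impartial and still influenceable, but less so as $n$ grows.

If $n\ge|\mathcal A|$, every impartial process has zero influence: take $\eta(x)=e(x)$. The interesting case is when there are far too many questions to ask them all.

## 4 How influenceable can an impartial process be?

Throughout, $t=\lfloor n/m\rfloor$, and the constants in $\Theta(\cdot)$ are absolute. The proofs are in the appendices.

### 4.1 An exact formula

Let $W\subset\mathbb R^Z$ consist of the signed unit vectors $\pm\mathbf 1_z$. For a distribution $P$ on $W$, let $p$ be its mean and $\bar w$ the average of $t$ independent samples. Define
$$\mathrm{Opt}_t(F)=\sup_P\Big(\mathbb E\max_{R\in F}\langle\bar w,R\rangle-\max_{R\in F}\langle p,R\rangle\Big),\qquad
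\mathrm{Dev}_t(F)=\sup_P\ \mathbb E\max_{R\in F}\langle\bar w-p,R\rangle .$$
The first is the amount by which the best fit to a sample overstates the best fit to the population.

**Theorem 1 (Influence equals optimism).** *Fix $F$ and $m\le n$. Over all finite question sets, answer sets, priors and impartial processes with reward class $F$,*
$$\sup I_m(\rho)=\mathrm{Opt}_t(F),\qquad \sup C_m(\rho)=\mathrm{Dev}_t(F).$$

Let $\mathrm{Rad}_t(F)$ be the Rademacher complexity $\mathbb E\max_R\frac1t\sum_i\sigma_iR(z_i)$, maximised over the common distribution of the independent $z_i$. Restricting to symmetric $P$ gives the first inequality below, and symmetrisation gives the last:
$$\mathrm{Rad}_t(F)\le\mathrm{Opt}_t(F)\le\mathrm{Dev}_t(F)\le2\,\mathrm{Rad}_t(F).$$
So no method beats the worst case of the counterfactual construction by more than a factor $2$ in this setting. For a $\{0,1\}$-valued class of VC dimension $v\ge1$, the standard estimate of $\mathrm{Rad}_t$ gives worst-case influence $\Theta(\min\{1,\sqrt{v/t}\})$.

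### 4.2 Yes/no answers

In the extremal example for Theorem 1, each answer names an outcome at random. With yes/no answers the agent chooses what it hears about, and can spend all its questions on one topic. It is then harder to build an impartial example, but the worst case is just as bad.

**Theorem 2 (Finitely many reward functions).** *Let $k\ge2$. Let $\Phi$ be the supremum of $I_m(\rho)$ over all question sets, priors, classes with $|F|\le k$, and impartial processes with two possible answers. Then*
$$\Phi=\Theta\big(\min\{1,\sqrt{\ln k/t}\}\big).$$
*If $k\to\infty$ and $(\ln k)/t\to0$, then*
$$\Phi=(1-o(1))\sqrt{\frac{\ln k}{2t}}.$$
*For any answer set, impartial processes with $|F|\le k$ satisfy $C_m(\rho)\le\sqrt{\ln k/(2t)}$.*

In that limit, even the leading constant of the counterfactual construction cannot be improved.

### 4.3 Unrestricted reward functions

Now take $F=\{0,1\}^Z$, so that $\operatorname{conv}F$ contains every reward function. For large $Z$ the preceding upper bounds say nothing. There is nevertheless a bound that is independent of $Z$, $\mathcal A$ and $\xi$.

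**Theorem 3 (Exponential horizon).** *Fix $q\ge2$ and $m\le n$. Over all finite $Z$, question sets, priors and impartial processes with $|\mathcal O|=q$ and $F=\{0,1\}^Z$,*
$$\frac18\min\Big\{1,\sqrt{\frac{q^m}{n}}\Big\}\ \le\ \sup I_m(\rho)\ \le\ \min\Big\{1,\ 2\sqrt{\frac{q^m}{n}}\Big\}.$$

For $\varepsilon<1/8$, guaranteeing influence at most $\varepsilon$ after $m$ questions thus requires impartiality up to horizon $\Theta(q^m/\varepsilon^2)$.

The counterfactual construction cannot give this upper bound. Let $x$ consist of $N$ fair bits, let $Z=\mathcal A$, and let $\rho$ be the posterior of the reward function $R(a)=x_a$. Then $I_m(\rho)=0$. Any default policy $\pi$ omits some question $a$ with probability at least $1-n/N$. For that question,
$$\mathbb E\big[(2x_a-1)(x_a-\eta_\pi(x)(a))\big]\ge\tfrac12(1-n/N).$$
Hence $C_m(\rho)\ge\frac12(1-n/N)$.

### 4.4 Sacrificing reward in every environment

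Let $Z$ be the set of histories of length $m$, and let the agent maximise $\mathbb E^\pi[e(h_m)(h_m)]$. Armstrong et al. prove that an unriggable agent never sacrifices reward *with certainty*. Their notion compares every history of one policy with every history of another. A natural weaker notion compares the policies one environment at a time.

**Definition 3 (Sacrifice in every environment).** A policy $\pi$ *sacrifices $\delta$ in every environment* if there is a policy $\pi'$, possibly randomised, such that for all $R\in F$ and all $x$ in the support of $\xi$,
$$\mathbb E^{\pi'}[R(h_m)\mid x]\ge\mathbb E^{\pi}[R(h_m)\mid x]+\delta .$$

Let $\theta_{k,t}=\frac1{2t}\mathbb E\max_{r\le k}S^{(r)}$, where the $S^{(r)}$ are independent sums of $t$ fair signs. It is standard that $\theta_{k,t}=\Theta(\min\{1,\sqrt{\ln k/t}\})$ for $k\ge2$.

**Theorem 4 (Impartial agents can sacrifice).** *If $\rho$ is impartial and $|F|\le k$, no optimal policy sacrifices more than $\sqrt{2\ln k/t}$ in every environment. Conversely, for each $\delta<\theta_{k,t}$ there is such a process, with $2^k$ possible answers, all of whose optimal policies sacrifice $\delta$ in every environment.*

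The agent in this example refuses to learn, although a random enquiry would pay more in expectation whatever the truth may be.

## 5 Conclusion

When answers are fixed, order-invariance gives unriggability an approximate converse that keeps the true environments and the reward class. The error of that converse is, in the worst case, exactly a measure of overfitting. The richer the reward class, the longer the horizon over which impartiality must hold, up to a horizon exponential in the number of questions actually asked. Environments in which asking changes later answers are not covered here.

## References

- S. Armstrong, J. Leike, L. Orseau and S. Legg. Pitfalls of learning a reward function online. IJCAI, 2020.
- F. Brandão and A. Harrow. Quantum de Finetti theorems under local measurements with applications. STOC, 2013.
- M. Carroll, D. Foote, A. Siththaranjan, S. Russell and A. Dragan. AI alignment with changing and influenceable reward functions. ICML, 2024.
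- T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Trans. Electronic Computers, 1965.
- T. Everitt, M. Hutter, R. Kumar and V. Krakovna. Reward tampering problems and solutions in reinforcement learning. arXiv:1908.04734, 2019.
- P. Glynn and P. Heidelberger. Bias properties of budget constrained simulations. Operations Research, 1990.
- R. Impagliazzo and S. McGuire. Comparing computational entropies below majority. arXiv:2011.06166, 2020.
- A. Jenčová. Assemblages and steering in general probabilistic theories. arXiv:2202.09109, 2022.
- P. Kothari and A. Lin. An approximate Cauchy–Schwarz inequality and improved bounds for Sherali–Adams refutation of semirandom CSPs. arXiv:2608.18048, 2026.
- P. Pathak. Unbiased estimation in fixed cost sequential sampling schemes. Annals of Statistics, 1976.
- O. Reingold, L. Trevisan, M. Tulsiani and S. Vadhan. Dense subsets of pseudorandom sets. FOCS, 2008.
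- J. Zhang. On the query complexity for showing dense model. ECCC, 2011.

## A Two tools

### A.1 Tests

A *test* is a deterministic $m$-step policy together with a labelling $\mathcal O^m\to W$ of the answer strings. In a table $x$, a test produces a record $s$ and a label $w$. For a distribution $\nu$ over tests, independent of $x$, put
$$\mathrm{val}(\nu)=\mathbb E\langle w,e(s)\rangle,\qquad p_x=\mathbb E[w\mid x].$$
Since $\|v\|_\infty=\max_{w\in W}\langle w,v\rangle$,
$$d_m(\rho,\eta)=\max_\nu\big(\mathrm{val}(\nu)-\mathbb E\langle p_x,\eta(x)\rangle\big).\tag{2}$$
There are finitely many tests, so the minimax theorem gives
$$I_m(\rho)=\max_\nu\Big(\mathrm{val}(\nu)-\mathbb E\max_{R\in F}\langle p_x,R\rangle\Big).\tag{3}$$

Randomised policies are equivalent to mixtures of deterministic ones, so the maps $\eta_\pi$ form a polytope. Minimax therefore applies to $C_m$ too, and in bounding it we may choose the default policy after $\nu$.

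### A.2 Splitting questions

The next lemma uses additive secret sharing to reduce lower bounds to $m=1$.

**Lemma 2.** *Let $\rho$ be impartial with horizon $t=\lfloor n/m\rfloor$. On a larger question set there is an impartial $\rho'$ with horizon $n$, with the same $\mathcal O$, $F$ and $e(\varnothing)$, and with the following property. For every $\eta'$ there is an $\eta$ with the same prior mean such that $d_m(\rho',\eta')\ge d_1(\rho,\eta)$. In particular, $I_m(\rho')\ge I_1(\rho)$.*

*Proof.* Give $\mathcal O$ the structure of an abelian group. Replace each question $a$ by $m$ *pieces*, whose answers are uniform subject to summing to $x_a$, independently for each $a$.

A record $s'$ of at most $n$ pieces completes at most $t$ original questions, and so induces an original record $s$. The posterior of $x$ given $s'$ equals its posterior given $s$. Put $e'(s')=e(s)$. A new piece either leaves $s$ unchanged or reveals one original answer with its correct conditional distribution. So (1) holds.

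Take $\eta(x)=\mathbb E[\eta'\mid x]$. A one-step test is simulated by asking all pieces of its question, and this preserves both terms of (2). ∎

## B Proof of Theorem 1

**Upper bounds.** Fix $\nu$. Draw $t$ independent tests and run them all, using at most $n$ questions. Let $s_i,w_i$ be their records and labels, and let $T=\bigcup_i s_i$.

The record $T$ would be the same if test $i$ were run first. So (1) gives $\mathbb E\langle w_i,e(T)\rangle=\mathbb E\langle w_i,e(s_i)\rangle$ for each $i$. Averaging,
$$\mathrm{val}(\nu)=\mathbb E\langle\bar w,e(T)\rangle\le\mathbb E\max_{R\in F}\langle\bar w,R\rangle .$$
Given $x$, the $w_i$ are independent and identically distributed with mean $p_x$. Hence (3) gives $I_m(\rho)\le\mathrm{Opt}_t(F)$.

Now use this sampling procedure, padded with repetitions, as the default policy. Then $\eta_\pi(x)=\mathbb E[e(T)\mid x]$, and
$$\mathrm{val}(\nu)-\mathbb E\langle p_x,\eta_\pi(x)\rangle=\mathbb E\langle\bar w-p_x,e(T)\rangle\le\mathrm{Dev}_t(F).$$

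**Lower bounds.** First take $m=1$ and horizon $t$. Fix $P$, let $\mathcal O=W$, and take $N$ questions whose answers are independent with law $P$.

Let $f:W^t\to F$ be symmetric. On a record $s$, the process adds $t-|s|$ fresh samples from $P$ to the observed answers, and outputs $f$ of the resulting list. A new answer has the same law as the fresh sample it replaces, so the process is impartial.

Let $\nu$ ask a uniformly random question and use the answer as its label. By the symmetry of $f$,
$$\mathrm{val}(\nu)=\mathbb E\langle\bar w,f(w_1,\dots,w_t)\rangle.$$
Also $\mathbb E\|p_x-p\|_1\to0$ as $N\to\infty$.

If $f$ maximises $\langle\bar w,R\rangle$, the expression in (3) tends to $\mathbb E\max_R\langle\bar w,R\rangle-\max_R\langle p,R\rangle$.

Suppose instead that $f$ maximises $\langle\bar w-p,R\rangle$. For every $\eta$ with prior mean $e(\varnothing)=\mathbb Ef$, equation (2) gives
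$$d_1(\rho,\eta)\ge\mathbb E\max_R\langle\bar w-p,R\rangle-\mathbb E\|p_x-p\|_1 .$$
By unriggability, every counterfactual map has this prior mean.

Lemma 2 transfers both bounds to general $m$. Taking the supremum over $P$ finishes the proof. ∎

## C Proof of Theorem 2

Subtracting $1/2$ from all reward functions does not change $\mathrm{Dev}_t(F)$. Afterwards each $\langle w,R\rangle$ lies in $[-1/2,1/2]$. Hoeffding's lemma and the sub-Gaussian maximal inequality give $\mathrm{Dev}_t(F)\le\sqrt{\ln k/(2t)}$. Together with Theorem 1 and $I_m\le1$, this proves the upper bounds.

For the lower bounds, Lemma 2 lets us take $m=1$ and horizon $t$. We prove the following.

**Claim.** *For $0<\gamma\le1/100$ there is a $k_0(\gamma)\ge2$ such that, if $k\ge k_0(\gamma)$ and $\ln k\le\gamma t/8$, then $\Phi\ge(1-6\sqrt\gamma)\sqrt{\ln k/(2t)}$.*

### C.1 The prior

Put
$$\delta=\sqrt{2(1-\gamma)(\ln k)/t},\qquad D=\lceil 2(\ln k)/\gamma\rceil,\qquad b=\delta t+\sqrt{t/\gamma}.$$
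Then $\delta^2\le\gamma/4$ and $\delta^2t\ge1$.

There are $D$ topics, with $N\ge t$ questions $(j,i)$ on each topic $j$. Answers are $\pm1$. For $c\in\{\pm1\}^D$, let $Q_c$ make the answers independent, with mean $\delta c_j$ on topic $j$. Let $U$ be the uniform distribution on tables. The prior is
$$\xi=(1-\gamma)\,\mathbb E_cQ_c+\gamma U,$$
with $c$ uniform.

### C.2 Truncated likelihoods

Write $\langle c,s\rangle=\sum c_js_{ji}$, summed over the entries of $s$. Let $S_l$ be a sum of $l$ independent signs, each of mean $\delta$. For $|s|\le t$, define
$$P_c(s)=Q_c(s)\,\Pr\big[\langle c,s\rangle+S_{t-|s|}\le b\big]\le Q_c(s).$$
Under $Q_c$, each $c_jx_{ji}$ is a sign of mean $\delta$. So $P_c$ is *additive*: if $|s|<t$, then $P_c(s)$ is the sum of its values on the two extensions of $s$ by any new question.

Let $\lambda=\operatorname{artanh}\delta\le\delta+\delta^3$. For $|s|=t$,
$$P_c(s)=U(s)(1-\delta^2)^{t/2}\exp(\lambda\langle c,s\rangle)\,\mathbf 1[\langle c,s\rangle\le b]\le B\,U(s),\tag{4}$$
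where $B=(1-\delta^2)^{t/2}\exp(\lambda b)$. We have
$$\ln B\le\delta^2t\big(\tfrac12+\delta^2\big)+2\delta\sqrt{t/\gamma}\le\big(1-\tfrac\gamma2\big)\ln k+2\sqrt{2(\ln k)/\gamma}.$$
We can therefore choose $k_0(\gamma)$ so that $L:=k-1$ satisfies $L\ge2D^2B/\gamma^2$.

### C.3 Fitting the likelihoods under the prior

Call the intersection of two halfspaces in $\{\pm1\}^D$ a *slab*. For $D\ge2$, halfspaces cut out at most $2^{D^2}$ subsets of this cube, by the function-counting theorem [Cover, 1965]. So there are at most $2^{2D^2}$ slabs.

Draw $c^1,\dots,c^L$ independently and uniformly. If a slab has density $g$ and contains $X$ of these points, then $\mathbb E(1+\gamma)^X\le\exp(\gamma Lg)$. By Markov's inequality, $X\ln(1+\gamma)\le\gamma Lg+2D^2$ except with probability $\exp(-2D^2)$. A union bound lets us fix points for which this holds for every slab. Since $\ln(1+\gamma)\ge\gamma/(1+\gamma)$,
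$$X/L\le(1+\gamma)(g+\gamma/B).\tag{5}$$

For $|s|=t$ and $u\ge0$, equation (4) shows that $\{c:P_c(s)>u\}$ is a slab. Integrating (5) over $0\le u\le BU(s)$ gives
$$\frac1L\sum_rP_{c^r}(s)\le(1+\gamma)\big(\mathbb E_cQ_c(s)+\gamma U(s)\big)\le\frac{\xi(s)}\beta,\qquad\beta:=\frac{1-\gamma}{1+\gamma}.\tag{6}$$
By additivity, (6) also holds for smaller records.

Let $Z$ be the set of topics, and put $R_r(j)=(1+c^r_j)/2$. On the record $s$, the process gives $R_r$ probability
$$\frac{\beta P_{c^r}(s)}{L\,\xi(s)}.$$
It gives the remaining probability, which is nonnegative by (6), to the constant reward function $1/2$. This uses at most $k$ reward functions. Additivity gives (1), so the process is impartial.

### C.4 The influence of this process

Let $\nu$ ask a uniformly random question $(j,i)$, with label $x_{ji}\mathbf 1_j$. Each answer has prior mean zero. By the definition of $P_c$ and the exchangeability of the signs in $S_t$,
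$$\mathrm{val}(\nu)=\frac\beta{2t}\,\mathbb E\big[S_t\mathbf 1[S_t\le b]\big].$$
Chebyshev's inequality gives $\Pr[S_t>b]\le\gamma$. By Cauchy–Schwarz,
$$\mathbb E\big[S_t\mathbf 1[S_t>b]\big]\le\gamma\delta t+\sqrt{\gamma t}\le(\gamma+\sqrt\gamma)\delta t.$$
Hence $\mathrm{val}(\nu)\ge\frac\delta2(1-3\gamma-\sqrt\gamma)$.

As $N\to\infty$, the vector of average answers by topic tends to $\delta c$ under $Q_c$, and to $0$ under $U$. The sub-Gaussian maximal inequality gives
$$\limsup_{N\to\infty}\mathbb E\max_R\langle p_x,R\rangle\le\frac\delta{2D}\,\mathbb E_c\max\{0,\max_r\langle c,c^r\rangle\}\le\frac\delta2\sqrt{\frac{2\ln k}D}\le\frac\delta2\sqrt\gamma .$$
By (3), $\Phi\ge\frac\delta2(1-5\sqrt\gamma)$. This proves the claim, and with it the asymptotic formula.

For general $k$ and $t$, fix $\gamma=1/100$ and let $k_1=\min\{k,\lfloor\exp(t/800)\rfloor\}$. If $k_1\ge k_0$, the claim with $k_1$ reward functions gives the required order. Otherwise $k$ or $t$ is bounded by an absolute constant, and it suffices to show $\Phi=\Omega(t^{-1/2})$. Use Appendix B with one outcome, $F=\{0,1\}$ and $P$ uniform. There are two answers, and the fourth-moment inequality gives $\Phi\ge\frac12\mathbb E|\bar w|\ge1/(2\sqrt{3t})$. ∎

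## D Proof of Theorem 3

### D.1 Lower bound

Let $|Z|=d=\lfloor q^m/2\rfloor$. Let $\phi$ map $2d$ of the strings in $\mathcal O^m$ bijectively onto $W$, and map the remaining string, if any, to $0$. Take $N$ groups of $m$ questions, with independent uniform answers.

Given a record, complete each partly observed group with fresh uniform answers. Then add fresh groups until there are $n$ strings $y_1,\dots,y_n$. Put $X=\sum_i\phi(y_i)$ and output the reward function $R(z)=\mathbf 1[X_z>0]$. This rule is symmetric in the strings, and each new answer replaces a fresh one with the same law. So the process is impartial.

Let $\nu$ read a uniformly random group and label it by $\phi$. The label $0$ is implemented as an equal mixture of two opposite labels. Then $\mathbb E\|p_x\|_1\to0$ as $N\to\infty$. By symmetry,
$$\mathrm{val}(\nu)=\frac1n\sum_z\mathbb E(X_z)_+=\frac d{2n}\,\mathbb E|X_z|.$$
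With $v=2n/q^m$, we have $\mathbb EX_z^2=v$ and $\mathbb EX_z^4\le v+3v^2$. Hölder's inequality gives $\mathbb E|X_z|\ge v/\sqrt{1+3v}$. Since $d\ge q^m/3$,
$$\mathrm{val}(\nu)\ge\frac1{3\sqrt{1+6n/q^m}}\ge\frac18\min\{1,\sqrt{q^m/n}\}.$$
Now apply (3).

### D.2 Upper bound

Always $I_m\le1$. If $n<6m$, then $q^m\ge2m$ makes the other bound trivial. So assume $n\ge6m$, and fix $\nu$. We treat each outcome separately, and abandon a test as soon as it departs from a prescribed answer string.

**Probes.** A *probe* is a test together with a string $y\in\mathcal O^m$. It runs the test until an answer differs from $y$, or until $m$ questions have been asked. Its *cost* $C\in[1,m]$ is the number of questions asked, counting repetitions. Suppose the label of $y$ is $\sigma\mathbf 1_z$. We say that the probe *concerns* $z$. Its *value* $V$ is $\sigma$ if all $m$ answers agree with $y$, and $0$ otherwise.

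Give the probes the product of $\nu$ and counting measure. Let $\alpha_z$ be the mass of those concerning $z$, and ignore outcomes with $\alpha_z=0$. For a random probe concerning $z$, let $\mu_z(x)$, $u_z(x)$ and $c_z(x)$ be the means of $V$, $V^2$ and $C$ in the table $x$. Then $p_x(z)=\alpha_z\mu_z(x)$.

For a fixed test and table, exactly $q^{m-j}$ strings agree with the first $j$ answers. Hence, for every $x$,
$$\sum_z\alpha_zu_z(x)=1,\qquad\sum_z\alpha_zc_z(x)=\sum_{j=0}^{m-1}q^{m-j}\le2q^m.\tag{7}$$

**Sampling within the horizon.** Fix $z$. Run independent probes concerning $z$ until their total cost exceeds $n-m$. Say that $K+1$ probes are run, and let $T$ be the union of their records. At most $n$ questions are asked, and $K\ge2$.

Given $x$, permuting the first $K$ probes preserves $K$, $T$ and the probability of the run. This exchangeability is the basis of unbiased estimation under a fixed budget [Pathak, 1976; Glynn and Heidelberger, 1990].

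Let $\bar V$ be the average of the first $K$ values, and let $s_1$ be the record of the first probe. By (1) and then exchangeability,
$$\mathbb E[V_1e(s_1)(z)]=\mathbb E[V_1e(T)(z)]=\mathbb E[\bar Ve(T)(z)]\le\mathbb E(\mu_z)_++\mathbb E|\bar V-\mu_z|.\tag{8}$$

**The sampling error.** In this paragraph all expectations are conditional on $x$. We use the identity
$$(\bar V-\mu_z)^2=\frac{\sum_{i\ne j}(V_i-\mu_z)(V_j-\mu_z)+\sum_i(V_i-\bar V)^2}{K(K-1)},$$
with indices at most $K$. By exchangeability, the first sum contributes $\mathbb E(V_1-\mu_z)(V_2-\mu_z)=0$ to the expectation. The second contributes at most $\mathbb E[V_1^2/(K-1)]$.

The stopping rule ensures $C_2+\dots+C_K>n-3m$. Using exchangeability once more,
$$\mathbb E(\bar V-\mu_z)^2\le\frac1{n-3m}\,\mathbb E\Big[V_1^2\,\frac{C_2+\dots+C_K}{K-1}\Big]=\frac{\mathbb E[V_1^2C_2]}{n-3m}=\frac{u_zc_z}{n-3m}.\tag{9}$$

**Summing over outcomes.** Multiply (8) by $\alpha_z$ and sum. The left side becomes $\mathrm{val}(\nu)$. Since $F=\{0,1\}^Z$, we have $\sum_z\alpha_z(\mu_z)_+=\max_R\langle p_x,R\rangle$. By (9), Cauchy–Schwarz and (7),
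$$\mathrm{val}(\nu)-\mathbb E\max_R\langle p_x,R\rangle\le\mathbb E\sum_z\alpha_z\sqrt{\frac{u_zc_z}{n-3m}}\le\sqrt{\frac{2q^m}{n-3m}}\le2\sqrt{\frac{q^m}n}.$$
Equation (3) finishes the proof. ∎

## E Proof of Theorem 4

**Upper bound.** Let $\eta$ attain $I_m(\rho)$. For every policy $\pi$, its value under $\rho$ is within $I_m(\rho)$ of $\mathbb E^\pi[\eta(x)(h_m)]$. If $\pi$ sacrifices $\delta$ to $\pi'$ in every environment, the latter quantity is at least $\delta$ larger for $\pi'$. If $\pi$ is also optimal, then $\delta\le2I_m(\rho)\le\sqrt{2\ln k/t}$, by Theorem 2.

**Lower bound.** Fix a small $\varepsilon>0$, and let $\mathcal O=\{\pm1\}^k$. We first construct a prior on $N$ answers with two properties:

1. any $t$ answers are independent and uniform;
2. in every table of the support, each of the $k$ coordinates has average at least $-\varepsilon$.

Take $N$ to be a large power of two. Evaluate a uniformly random polynomial of degree less than $t$ at all points of $\mathbb F_N$, and keep $k$ bits of each value, read as signs. This gives property 1 using at most $N^t$ tables. Multiplying all of them entrywise by one fixed table preserves property 1. If that table is chosen at random, Hoeffding's inequality shows that property 2 fails with probability at most $kN^t\exp(-\varepsilon^2N/2)<1$. So a suitable choice exists.

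The process pads its observed answers to $t$ with fresh uniform ones. It then selects the index $r$ whose coordinate has the *smallest* sum, breaking ties by index. By property 1, the probabilities of the indices satisfy (1). Split each question into $m$ pieces as in Lemma 2. Add a dummy question with a fixed answer, which the process ignores.

If $h_m$ contains all the pieces of one question, whose answer is $o$, set $R_r(h_m)=(1+o_r)/2$. On all other histories set $R_r(h_m)=\kappa:=\frac12-\theta_{k,t}+\varepsilon$.

Until the last piece of a question is asked, its answer is uniform given the history. By the symmetry of the $t$ samples, asking that piece at step $m$ has expected value $\frac12-\theta_{k,t}<\kappa$. Every other choice has value $\kappa$, and the dummy question always provides such a choice. So an optimal policy almost surely completes no question. It receives $\kappa$ in every table of the support, under every $R_r$.

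By property 2, completing a uniformly random question has expected reward at least $(1-\varepsilon)/2$ in every such table, under every $R_r$. The sacrifice is therefore at least $\theta_{k,t}-3\varepsilon/2$, and $\varepsilon$ was arbitrary. ∎
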